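# The Cost of Spectral Calibration in Kernel Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold of a kernel two-sample test can be computed without resampling, from the eigenvalues of the pooled Gram matrix. This spectral test is consistent for a fixed kernel, but has been seen to lose power when the Gram matrix is diagonally dominant. We ask whether a better kernel can avoid the loss, and show that in general it cannot. With $m$ points per sample, and whatever the kernel, the test can exploit only the $m$ leading directions of a family of local alternatives. For Sobolev smoothness $s<d/4$ in dimension $d$, the smallest $L_2$ distance it can detect is of order $m^{-3s/(4s+2d)}$, whereas the minimax rate is $m^{-2s/(4s+d)}$. We find the exact constant. For kernels with constant diagonal, subtracting the mean eigenvalue repairs the test and recovers the minimax rate. We also prove that no function of the spectrum gives such a repair for all bounded kernels.

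## 1 Introduction

Kernel methods compare probability distributions through their mean elements in a reproducing kernel Hilbert space (RKHS). The distance between these elements is the maximum mean discrepancy (MMD) [7]. It yields a two-sample test on any domain that carries a kernel, including text and high dimensional vectors.

The asymptotic null distribution of the MMD is a weighted sum of $\chi^2$ variables with unknown weights. Gretton, Fukumizu, Harchaoui and Sriperumbudur [8] estimate the weights by the Gram matrix eigenvalues, and prove that the resulting test, *Spec*, has the correct asymptotic level. In their text experiments, however, *Spec* has a much larger Type II error than its competitors at small sample sizes. They attribute this to the diagonal dominance of the kernels used, which leads to a truncated empirical spectrum. Is the loss a property of those kernels, or are there problems on which *Spec* loses power with every kernel?

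Existing power theory concerns other calibrations. The minimax rate $m^{-2s/(4s+d)}$ for smooth alternatives [11, 14] is attained by MMD tests using a normal threshold [14], or permutations or random signs [15], and even in subquadratic time [4]. Spectrally regularized and truncated statistics are analysed in [9, 13]. It is known that sample eigenvalues overstate the sum of squared population eigenvalues in high dimension [1], and a related gap between trace and Hilbert–Schmidt scales arises in estimating a kernel discrepancy [6]. These last results concern a given kernel. We know of no bound on the power of *Spec* that holds across kernels.

Our main contribution is such a bound, with no assumption on the moments, shape or eigenvalue decay of the kernel. It characterizes the translation invariant families of local alternatives that *Spec* can detect, and gives the exact detection boundary over Sobolev balls with $s<d/4$. As $d/s$ grows, the sample size needed by *Spec* approaches the $4/3$ power of the optimal one. We then determine how far a different use of the same eigenvalues can repair the calibration.

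Section 2 fixes notation. Section 3 gives the lower bound, the repair and its limits, and the detection boundaries. Section 4 works out examples modelled on multivariate data and text.

## 2 Background

Let $k$ be a kernel with a measurable feature map $\phi$ into a separable RKHS. The kernel, the domain and the distributions may all vary with $m$, but the kernel does not depend on the data. For operators and matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm.

Given independent i.i.d. samples $x_1,\dots,x_m$ from $P$ and $y_1,\dots,y_m$ from $Q$, put $v_i=\phi(x_i)-\phi(y_i)$. The statistic of [8] is
$$T:=m\,\mathrm{MMD}_u^2=\frac1{m-1}\sum_{i\ne j}\langle v_i,v_j\rangle .$$
For any i.i.d. vectors $v_i$ with mean $\Delta$ and second moment operator $S$, the variance formula for U-statistics gives
$$\mathbf ET=m\|\Delta\|^2,\qquad \operatorname{var}T\le4\|S\|\,(\mathbf ET+\|S\|).\tag{1}$$

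Let $w_1,\dots,w_N$, with $N=2m$, be the pooled sample. Write $K$ for its Gram matrix, $\bar\phi$ for its mean feature, and $\hat C=N^{-1}\sum_a(\phi(w_a)-\bar\phi)^{\otimes2}$. Let $H=I-\mathbf 1\mathbf 1^\top/N$, and let $\hat\lambda\in\mathbb R^{N-1}$ list the eigenvalues of $HKH/N$ on $\mathbf 1^\perp$. Up to zeros these are the eigenvalues of $\hat C$. We set $\hat\sigma=\|\hat\lambda\|_2=\|\hat C\|$. Expanding squares shows that
$$\hat C\succeq\frac1{4m}\sum_iv_i\otimes v_i,\qquad 2\|\hat\lambda\|_1=\frac1{N^2}\sum_{a,b}\|\phi(w_a)-\phi(w_b)\|^2.\tag{2}$$

For i.i.d. $z_l\sim\mathcal N(0,2)$, let $Y(\lambda)=\sum_l\lambda_l(z_l^2-2)$, and let $t_\alpha(\lambda)$ be its $1-\alpha$ quantile. *Spec* rejects when $T>t_\alpha(\hat\lambda)$, and its $p$-value is $\mathbf P(Y(\hat\lambda)\ge T\mid\text{data})$. By Chebyshev's inequality, $t_\alpha(\lambda)\le\sqrt{8/\alpha}\,\|\lambda\|_2$.

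We also use a standard compactness property. Any sequence of sorted nonnegative vectors $\lambda$ with $\|\lambda\|_2=1$ has a subsequence converging coordinatewise to some $\lambda^*$. Along it, $Y(\lambda)$ converges in law to $Y(\lambda^*)$ plus an independent $\mathcal N(0,8-8\|\lambda^*\|_2^2)$ variable. All these limits are continuous, so the distribution functions of $Y(\lambda)/\|\lambda\|_2$ are uniformly equicontinuous. Writing $u_\alpha$ for the standard normal $1-\alpha$ quantile, we also obtain
$$t_\alpha(\lambda)=(u_\alpha+o(1))\sqrt8\,\|\lambda\|_2\quad\text{as }\|\lambda\|_\infty/\|\lambda\|_2\to0.\tag{3}$$

For random $V\ge0$, the notation $Z=o_p(V)$ means that $\mathbf P(|Z|\le\epsilon V)\to1$ for each $\epsilon>0$, and similarly for $O_p$.

## 3 Theory

We first bound the power of *Spec* over all kernels. We next study a shifted version of the spectrum. Finally, we show that the bound is attained, and that the shifted test overcomes it.

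### 3.1 A limit on power for every kernel

Let $P_0$ be a probability measure, and let $\kappa=\kappa_m>0$ tend to zero. A *perturbation* is a function $f$ with $|f|\le\kappa$ and $\int f\,dP_0=0$. It defines the alternative $P=(1+f)P_0$, $Q=(1-f)P_0$.

A *prior* is the law of a jointly measurable random perturbation. We write $\gamma_1\ge\gamma_2\ge\cdots$ for the eigenvalues of $\mathbf E[f\otimes f]$ on $L_2(P_0)$. For any sequence $\gamma$, let $\|\gamma\|_{(r)}$ be the Euclidean norm of its $r$ entries of largest modulus.

We call *Spec* *powerless* against a sequence of alternatives if their samples can be coupled with samples from $P=Q=P_0$ so that the two $p$-values differ by $o_p(1)$. Its power at level $\alpha$ is then asymptotically at most its Type I error at any level $\alpha'>\alpha$.

**Theorem 1** *Take any sequence of priors and any sequence of kernels. One can choose a realization $f$ of each prior so that the following hold.*

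*(a) If $m\|\gamma\|_{(m)}\to0$, then Spec is powerless against these alternatives.*

*(b) If $\alpha\le0.08$ and $\limsup 2m^{3/2}\gamma_1<u_\alpha$, then its Type II error against them exceeds $0.03$ for all large $m$.*

Part (b) needs two bounds on the threshold, proved in Appendix A. For $\alpha\le0.08$ there is $c_0>0$ such that, uniformly over $\hat\lambda\in\mathbb R_+^{N-1}$,
$$t_\alpha(\hat\lambda)\ge c_0\hat\sigma,\qquad t_\alpha(\hat\lambda)\ge(2u_\alpha-o(1))\,\|\hat\lambda\|_1/\sqrt m.\tag{4}$$

**Proof** Since the features need not have moments, we begin by truncating them. Enlarging $\kappa$, we may assume $\kappa\ge1/m$. Put $L=\kappa^{-1/2}$, so that $L\to\infty$ and $\kappa L\to0$. Let $\mathbf P_0,\mathbf E_0$ refer to $(x,y)\sim P_0\times P_0$, and let $v=\phi(x)-\phi(y)$. Choose $\tau\ge0$ with
$$\mathbf P_0(\|v\|>\tau)\le L/m\le\mathbf P_0(\|v\|\ge\tau).$$
Set $\bar v=v\,1\{\|v\|\le\tau\}$ and $\Sigma=\mathbf E_0[\bar v\otimes\bar v]$, with eigenvalues $s_1\ge s_2\ge\cdots$.

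*Choice of the alternative.* Let $\Delta=\mathbf E_0[\bar v\,(f(x)-f(y))]$. The operator $g\mapsto\mathbf E_0[\bar vg]$ has squared singular values $s_j$. Under the prior, the function $f(x)-f(y)$ has a second moment operator with eigenvalues $2\gamma_j$. By von Neumann's trace inequality, the prior mean of $\|\Delta\|^2$ is at most $2\sum_j\gamma_js_j$. We fix a realization $f$ with
$$\|\Delta\|^2\le2\sum_j\gamma_js_j.\tag{5}$$

*Comparison of $\Sigma$ with the Gram spectrum.* Each pair $(x_i,y_i)$ has density $g=(1+f(x))(1-f(y))$, which lies in $[1-2\kappa,1+3\kappa]$. With probability tending to one, at least $L/2$ pairs therefore have $\|v_i\|\ge\tau$. By (2), $4m\hat\sigma\ge(\sum_i\|v_i\|^4)^{1/2}$, so on this event $\tau^2/m\le6\hat\sigma/\sqrt L$.

Suppose $Z\ge0$ has variance at most $2\tau^2\mathbf EZ/m$. Chebyshev's inequality then gives, with probability tending to one,
$$|Z-\mathbf EZ|\le L^{1/8}(\tau^2\mathbf EZ/m)^{1/2}\le2L^{-1/8}(\mathbf EZ+\hat\sigma).$$
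For $\Sigma\neq0$ we apply this to
$$Z_1=\frac1m\sum_i\frac{\langle\bar v_i,\Sigma\bar v_i\rangle}{\|\Sigma\|},\qquad Z_2=\frac1{N^2}\sum_{a\ne b}\|\bar v(w_a,w_b)\|^2.$$
All summands lie in $[0,\tau^2]$. Those of $Z_1$ are independent, and each summand of $Z_2$ is correlated with at most $4N$ summands, so the variance condition holds for both. Their means are $(1+o(1))\|\Sigma\|$ and $(1+o(1))\operatorname{tr}\Sigma$. By (2), $Z_1\le4\hat\sigma$ and $Z_2\le2\|\hat\lambda\|_1$. Since $\hat\sigma\le\|\hat\lambda\|_1$, we conclude that
$$\|\Sigma\|\le(4+o_p(1))\,\hat\sigma,\qquad\operatorname{tr}\Sigma\le(2+o_p(1))\,\|\hat\lambda\|_1.\tag{6}$$
These bounds are trivial when $\Sigma=0$.

*Isolating the signal.* Write $g=(1-2\kappa)+h$, where $0\le h\le5\kappa$. We may generate the data by *marking* each pair with probability $2\kappa$, drawing marked pairs with density $h/(2\kappa)$, and drawing the others from $P_0\times P_0$.

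Let $e_i=\bar v_i$ for marked pairs, and $e_i=0$ otherwise. Since $\bar v$ is antisymmetric in $(x,y)$, we have $\mathbf Ee_i=\mathbf E_0[\bar vh]=\Delta$. Moreover $\mathbf E[e_i\otimes e_i]\preceq5\kappa\Sigma$. By (1) and (6),
$$M:=\frac1{m-1}\sum_{i\ne j}\langle e_i,e_j\rangle=m\|\Delta\|^2+o_p\big(m\|\Delta\|^2+\hat\sigma\big).\tag{7}$$
Outside an event of probability at most $5\kappa L\to0$, no marked pair has $\|v_i\|>\tau$. In that case
$$T=T_u+X+M,\qquad X=\frac2{m-1}\Big\langle U,\sum_{j\text{ unmarked}}v_j\Big\rangle,\qquad U=\sum_ie_i,$$
where $T_u$ collects the terms of $T$ involving two unmarked pairs.

Swapping the members of each unmarked pair according to independent fair signs $\varepsilon_j$ preserves the law of the data. It leaves $M$ and $\hat\lambda$ unchanged.

*Part (b).* By (5) and (6), $m\|\Delta\|^2\le(4+o_p(1))\,m\gamma_1\|\hat\lambda\|_1$. The hypothesis, together with (4) and (7), gives $\mathbf P(M\le t_\alpha(\hat\lambda))\to1$.

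As a function of the signs, $Z=T_u+X$ is a multilinear polynomial of degree at most two with no constant term. Replacing each $\varepsilon_j$ by $\varepsilon_0\varepsilon_j$ shows that it has the law of $\sum_{i<j}A_{ij}\varepsilon_i\varepsilon_j$, for a symmetric matrix $A$ with zero diagonal. Counting repeated edges and four-cycles gives
$$\mathbf E_\varepsilon Z^4\le3(\mathbf E_\varepsilon Z^2)^2+3\operatorname{tr}A^4\le15(\mathbf E_\varepsilon Z^2)^2.$$
A centered variable with kurtosis at most $15$ is nonpositive with probability at least $(2\sqrt3-3)/15>0.0309$ [17, Proposition 2.3]. Hence $\mathbf P(T\le t_\alpha(\hat\lambda))\ge0.0309-o(1)$.

*Part (a).* Split the sum in (5) at $j=m$, and use $\gamma_m\le\|\gamma\|_{(m)}/\sqrt m$. With (6) and $\|\hat\lambda\|_1\le\sqrt N\hat\sigma$, this gives
$$m\|\Delta\|^2\le2m\|\gamma\|_{(m)}\big(\|\Sigma\|+\operatorname{tr}\Sigma/\sqrt m\big)=o_p(\hat\sigma).$$
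Thus $M=o_p(\hat\sigma)$.

Let $\hat C_u$ be $1/N$ times the scatter operator of the unmarked points about their own mean. Let $I$ index the marked points, and put $\psi_a=\phi(w_a)-\bar\phi$. With probability tending to one $|I|\le N/2$, and then
$$0\preceq N(\hat C-\hat C_u)=\sum_{a\in I}\psi_a^{\otimes2}+\frac{(\sum_{a\in I}\psi_a)^{\otimes2}}{N-|I|}\preceq2\sum_{a\in I}\psi_a^{\otimes2}.$$
Given the data, each pair is marked with probability $h/g\le6\kappa$. The conditional mean of $\sum_{a,b\in I}\langle\psi_a,\psi_b\rangle^2$ is therefore at most $6\kappa N^2\hat\sigma^2$. It follows that $\|\hat C-\hat C_u\|=o_p(\hat\sigma)$.

Next, (2) applied to the unmarked pairs gives $\mathbf E_\varepsilon X^2\le16m(m-1)^{-2}\langle U,\hat C_uU\rangle$. Condition on the marks and the unmarked pairs. If $n=O_p(\kappa m)$ pairs are marked, the conditional mean of $\langle U,\hat C_uU\rangle$ is at most
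$$\|\hat C_u\|\left(\frac{n^2\|\Delta\|^2}{4\kappa^2}+\frac{5n}2\|\Sigma\|\right).$$
Hence $X^2=O_p\big(\hat\sigma\,(m\|\Delta\|^2+\kappa\|\Sigma\|)\big)=o_p(\hat\sigma^2)$.

We have shown that $(T,\hat C)$ is within $o_p(\hat\sigma)$ of $(T_u,\hat C_u)$. The same argument applies to $f=0$, with the same marks and the same unmarked pairs. Under this coupling the two statistics differ by $o_p(\hat\sigma)$. By the Hoffman–Wielandt inequality, so do the two spectra in $\ell_2$. Since $\mathbf E(Y(\lambda)-Y(\lambda'))^2=8\|\lambda-\lambda'\|_2^2$, the equicontinuity from Section 2 shows that the $p$-values differ by $o_p(1)$. ■

### 3.2 Null distribution estimates using the shifted spectrum

Adding a multiple of the identity to $K$ raises every $\hat\lambda_l$ but leaves $T$ unchanged. This suggests subtracting the mean eigenvalue $\bar\lambda=\|\hat\lambda\|_1/(N-1)$ from each entry of $\hat\lambda$, keeping the negative weights that result. We call the test that rejects when $T>t_\alpha(\hat\lambda-\bar\lambda)$ *Shift*. It has the same cost as *Spec*.

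The effect of the shift on the variance is the correction of Bai and Saranadasa [1]. It is also related to deleting the diagonal of $K$ [12], an operation that needs more than the eigenvalues.

Under $P=Q$, let $\mu$ and $C$ be the mean and covariance of $\phi(x)$. Let $\lambda$ be the eigenvalues of $C$, and $\sigma=\|\lambda\|_2$.

**Theorem 2** *Let $P=Q$ and $k(x,x)\le1$. Suppose that*
$$m\sigma\to\infty,\qquad\operatorname{var}k(x,x)=o(m\sigma^2).$$
*Then*
$$\sup_t\big|\mathbf P(T\le t)-\mathbf P(Y(\hat\lambda-\bar\lambda)\le t\mid\mathrm{data})\big|\to0$$
*in probability, and the Type I error of Shift tends to $\alpha$. If in addition $\|\lambda\|_1^2=o(m\sigma^2)$, the same holds for Spec.*

When $k(x,x)=1$ and $\|\lambda\|_1$ is of order one, the shift thus extends the admissible effective dimension $\sigma^{-2}$ from $o(m)$ to $o(m^2)$. The proof combines Lindeberg replacement, as used for quadratic statistics in [18], with Hoeffding's device of two conditionally independent copies [10].

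**Proof** Put $\tilde\phi_a=\phi(w_a)-\mu$. Let $K^\circ$ have entries $\langle\tilde\phi_a,\tilde\phi_b\rangle$ off the diagonal and zeros on it. For independent standard normal vectors $\xi,\xi'$, set
$$T^*=\tfrac2N\xi^\top K^\circ\xi,\qquad T^{**}=\tfrac2N\xi'^\top K^\circ\xi'.$$

Fix real $u,u'$. Both $uT/\sigma$ and $(uT^*+u'T^{**})/\sigma$ have the form $(n\sigma)^{-1}\sum_{i\ne j}b(X_i,X_j)$, where $b$ is a symmetric bilinear form and the $X_i$ are i.i.d. and symmetric. In the first case $n=m$ and $X_i=v_i$, with covariance $2C$. In the second $n=N$ and $X_a=(\xi_a\tilde\phi_a,\xi_a'\tilde\phi_a)$, with covariance $C\oplus C$. We replace the $X_i$ one at a time by Gaussian vectors of the same covariance.

Suppose a centered vector $V$ has covariance at most $2C$, and is either Gaussian or bounded by $2$. Since $\sigma\le1$, we have $\mathbf E\langle V,CV\rangle^2\le12\sigma^3$. Two independent such vectors satisfy $\mathbf E\langle V,V'\rangle^4=O(\sigma^2)$. The normal multipliers change only the constants. Hence, for independent $X,X',X''$, each original or Gaussian,
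$$\mathbf E\,b(X,X')^4=O(\sigma^2),\qquad\mathbf E\,b(X,X')^2b(X,X'')^2=O(\sigma^3).$$
The sum is affine in each $X_i$, and each replacement preserves three conditional moments. By Taylor's theorem, the characteristic function changes in total by
$$O\big(n\,(n\sigma^2+n^2\sigma^3)/(n\sigma)^4\big)=o(1).$$

For Gaussian vectors, the identity $\sum_{i\ne j}\langle X_i,X_j\rangle=\|\sum_iX_i\|^2-\sum_i\|X_i\|^2$ shows that each of $T,T^*,T^{**}$ becomes a copy of $Y(\lambda)$ up to $O_p(\sigma/\sqrt m)$. The last two copies are independent.

Let $\varphi$ be the characteristic function of $Y(\lambda)/\sigma$, and $\hat\varphi$ that of $T^*/\sigma$ given the data. We have shown that
$$\mathbf Ee^{iuT/\sigma}-\varphi(u),\qquad \mathbf E\hat\varphi(u)-\varphi(u),\qquad \mathbf E|\hat\varphi(u)|^2-|\varphi(u)|^2$$
all tend to zero. In particular $\hat\varphi(u)-\varphi(u)\to0$ in probability. By the compactness property of Section 2 and Pólya's theorem, the law of $T$ and the conditional law of $T^*$ both approach that of $Y(\lambda)$ in Kolmogorov distance. So far the assumption on $\operatorname{var}k(x,x)$ has not been used.

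Let $\Pi$ be the orthogonal projection of symmetric matrices onto those with zero row sums and zero trace. Given the data, $Y(\hat\lambda-\bar\lambda)$ has the law of $\frac2N\xi^\top(\Pi K)\xi$. Also $\Pi K=\Pi K^\circ+\Pi\operatorname{diag}(\|\tilde\phi_a\|^2)$. As $\Pi$ annihilates the identity, the last term has mean squared norm at most
$$N\operatorname{var}\|\tilde\phi_1\|^2\le N\big(2\operatorname{var}k(x,x)+8\langle\mu,C\mu\rangle\big)=o(N^2\sigma^2),$$
where we used $\langle\mu,C\mu\rangle\le\sigma$. Moreover $\|K^\circ-\Pi K^\circ\|\le3\|K^\circ\mathbf 1\|/\sqrt N$ and $\mathbf E\|K^\circ\mathbf 1\|^2\le N^2\sigma^2$.

The traceless matrix $\Pi K-K^\circ$ therefore has norm $o_p(N\sigma)$. The two quadratic forms differ by $o_p(\sigma)$ in conditional $L_2$, which proves the uniform convergence. The statement about the level follows because the limit laws are continuous.

Finally, $Y(\hat\lambda)-Y(\hat\lambda-\bar\lambda)$ is centered, with conditional variance $8\|\hat\lambda\|_1^2/(N-1)=O_p(\|\lambda\|_1^2/m)$. This gives the claim for *Spec*. ■

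The condition on the diagonal is not a defect of this particular repair. No function of the spectrum allows $o(m\sigma^2)$ to be relaxed to a small multiple of $m\sigma^2$.

**Theorem 3** *Let $k$ be the linear kernel on the unit ball of $\ell_2$. For each $\epsilon>0$ there is $\eta>0$ with the following property. Let $\hat F$ be any estimate computed from $\bar\phi$ and $\hat C$, for instance from the eigenvalues of $K$ and $HKH$. Then there are distributions $P=Q$ with $m\sigma\to\infty$ and $\operatorname{var}k(x,x)\le\epsilon m\sigma^2$ such that, for large $m$,*
$$\mathbf P\Big(\sup_t|\hat F(t)-\mathbf P(T\le t)|>\eta\Big)\ge1/3.$$

**Proof** The idea is that the list $(1,1,1,-1)$ and the list $(2)$ have the same sum and the same sum of squares.

Let $n_1,n_2,n_3$ be independent Poisson variables with means $r=(r_1,r_2,r_3)$, and put
$$V=(n_1-n_2+2n_3,\ n_1+n_2+4n_3).$$
At a fixed argument, the characteristic function of $V$ is $\Psi(r)=\exp\sum_jr_j(\zeta_j-1)$, with $\zeta_3=\zeta_1^3\zeta_2$. Since $(1+\partial_j)\Psi=\zeta_j\Psi$, it is annihilated by
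$$\mathcal D=(1+\partial_1)^3(1+\partial_2)-(1+\partial_3).$$
We also have $\mathcal D1=0$. On the other hand, $\mathcal D\Lambda^2=12$ for $\Lambda(r)=r_1+r_2+4r_3$.

Put $a=60/\epsilon$, and apply the adjoint of $\mathcal D$ to a smooth probability density compactly supported in $(a,2a)^3$. The result integrates $1$ and $\Psi$ to zero, and $\Lambda^2$ to $12$. Its normalized positive and negative parts are therefore laws $\pi_\pm$ for $r$ under which $V$ has the same distribution, while $\mathbf E_+\Lambda^2>\mathbf E_-\Lambda^2$.

Let $n=\lfloor N/(60a)\rfloor$, and draw $r^{(1)},\dots,r^{(n)}$ i.i.d. from $\pi_+$ or from $\pi_-$. Take orthonormal vectors $b_1,\dots,b_n$. Let $P$ put the three masses $r^{(l)}/N$ on $b_l/2,\,-b_l/2,\,b_l$, and its remaining mass at zero. The nonzero atoms have total mass $\delta\le1/10$.

The total variation distance between $\mathrm{Bin}(N,\delta)$ and $\mathrm{Poisson}(N\delta)$ is at most $\delta$ [2]. The counts at the nonzero atoms are thus within $1/10$ of independent Poisson counts. Now $(\bar\phi,\hat C)$ depends on the counts only through the $n$ vectors $V$. Its laws under the two constructions are therefore within $1/5$ in total variation.

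The uncentered second moment operator has eigenvalues $\Lambda(r^{(l)})/(4N)$, and $\|\mu\|^2=O(1/N)$. Since $\Lambda\ge6a$, every such $P$ has $m\sigma^2\ge a/60=1/\epsilon$ for large $m$, and so meets the conditions of the theorem. Also $\lambda_1/\sigma\to0$, and $N\sigma^2$ converges in probability to different positive constants under $\pi_+$ and $\pi_-$.

By the first part of the proof of Theorem 2, the law of $\sqrt N\,T$ approaches one of two different normal laws. Let $3\eta$ be their Kolmogorov distance. An estimate accurate to within $\eta$ identifies the construction, up to an event of vanishing probability. Any rule for doing so errs with average probability at least $2/5$. Hence some $P$ has failure probability at least $2/5-o(1)$. ■

### 3.3 Detection boundaries

Let the domain be a compact metrizable abelian group, with Haar probability $P_0$ and characters $\chi_\omega$. Consider kernels
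$$k(x,y)=\sum_{\omega\ne0}c_\omega\chi_\omega(x-y),$$
with $c$ nonnegative, even and summable. Suppose $P,Q$ have densities $p,q\le B$, and let $\theta_\omega$ be the Fourier coefficients of $p-q$.

Then $k(x,x)=\|c\|_1$, and $\mathbf Ek(w_a,w_b)^2\le B\|c\|_2^2$ for $a\ne b$. In particular $\mathbf E\langle v_1,v_2\rangle^2\le16B\|c\|_2^2$, so (1) gives
$$\mathbf ET=m\sum_\omega c_\omega|\theta_\omega|^2,\qquad T=\mathbf ET+O_p\Big(\sqrt{\|c\|_2\,\mathbf ET}+\|c\|_2\Big).\tag{8}$$
Separating the diagonal of $K$ gives
$$\hat\lambda_l=\|c\|_1/N+\eta_l,\qquad\mathbf E\|\eta\|_2^2\le B\|c\|_2^2.\tag{9}$$
The threshold of *Shift* is therefore $O_p(\|c\|_2)$, and that of *Spec* is $O_p(\|c\|_2+\|c\|_1/\sqrt m)$. By (3) and (9),
$$t_\alpha(\hat\lambda)=(2u_\alpha+o_p(1))\,\|c\|_1/\sqrt m\qquad\text{if }\|c\|_2=o(\|c\|_1/\sqrt m).\tag{10}$$
All these bounds are uniform over $p,q\le B$.

For a class $\mathcal A$ of perturbations, let $G_r$ be the infimum of $\|\gamma\|_{(r)}$ over priors on $\mathcal A$, where $1\le r\le\infty$. The next result gives a precise form to the truncation effect described in [8].

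**Theorem 4** *Let $\mathcal A$ be translation invariant.*

*(a) If $mG_m\to0$, then for every sequence of kernels, Spec is powerless against some sequence in $\mathcal A$.*

*(b) If $mG_m\to\infty$, there are kernels for which Spec has Type I error tending to $\alpha$ at $P_0$, and Type II error tending to zero uniformly on $\mathcal A$.*

*(c) The conclusion of (b) holds for Shift as soon as $mG_\infty\to\infty$.*

**Proof** Part (a) is Theorem 1(a).

For (b), take $r=\lceil1/G_m\rceil=o(m)$ and use $G_r\ge\sqrt{r/m}\,G_m$. For (c), take $r=\lceil\kappa m^2\rceil=o(m^2)$. Since $\|\gamma\|_1\le\kappa^2$, we have $G_r^2\ge G_\infty^2-\kappa^4/r$. In both cases $mG_r\to\infty$.

Let $\mathcal V\subset\ell_1$ be the convex hull of the sequences $(|\hat f_\omega|^2)_{\omega\ne0}$ with $f\in\mathcal A$. Every element of $\mathcal V$ is the eigenvalue list of a prior, obtained by mixing and translating uniformly at random. Thus $\|\gamma\|_{(r)}\ge G_r$ on $\mathcal V$.

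By the Hahn–Banach theorem, there is a sequence $c$ with $\langle c,\gamma\rangle\ge G_r$ on $\mathcal V$ and
$$|\langle c,\gamma\rangle|\le\|\gamma\|_{(r)}\le\min\big(\|\gamma\|_2,\sqrt r\,\|\gamma\|_\infty\big)\qquad(\gamma\in\ell_1).$$
Hence $\|c\|_2\le1$ and $\|c\|_1\le\sqrt r$. Replace $c_\omega$ by $(|c_\omega|+|c_{-\omega}|)/2$, and add $1$ at one pair $\pm\omega$. Now $1\le\|c\|_2\le3$ and $\|c\|_1\le\sqrt r+2$.

On $\mathcal A$ we have $\mathbf ET\ge4mG_r\to\infty$, while the relevant threshold is $O_p(1)$. So (8) gives the power. Under $P_0$ the eigenvalues of $C$ are the $c_\omega$, and Theorem 2 applied to $k/\|c\|_1$ gives the level. ■

We now take the torus $[0,1)^d$, and fix $s,R>0$ and $B>1$. Let $\mathcal S(\rho)$ consist of the pairs of densities $p,q\le B$ with
$$\sum_{\omega\in\mathbb Z^d}|\omega|^{2s}|\theta_\omega|^2\le R^2,\qquad\|p-q\|_{L_2}\ge\rho.$$
With $V_d$ the volume of the unit ball, define
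$$\rho_m^2=\left(\frac{(2s+d)R^2}d\right)^{\frac d{2s+d}}\left(\frac{2u_\alpha V_d}{m^{3/2}}\right)^{\frac{2s}{2s+d}}.$$
Statements about Type I error below are uniform over $p=q\le B$.

**Theorem 5** *Let $\alpha\le0.08$ and $\epsilon\in(0,1)$. If $s<d/4$, the following hold.*

*(a) There are kernels for which the Type I error of Spec, and its worst Type II error on $\mathcal S((1+\epsilon)\rho_m)$, both tend to zero.*

*(b) For every sequence of kernels, its worst Type II error on $\mathcal S((1-\epsilon)\rho_m)$ eventually exceeds $0.03$.*

*(c) If $\rho=o(\rho_m)$, then for every sequence of kernels, Spec is powerless against some sequence in $\mathcal S(\rho)$.*

*By contrast, for every $s>0$ and $\beta>0$, there are kernels and a constant $A$ for which Shift has Type I error tending to $\alpha$, and Type II error eventually at most $\beta$ on $\mathcal S(Am^{-2s/(4s+d)})$. Spec does the same when $s>d/4$.*

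**Proof** For the upper bounds we use Ermakov's weights [5], $c_\omega=(1-|\omega/W|^{2s})_+$. As $W\to\infty$,
$$\|c\|_1\sim\frac{2s}{2s+d}V_dW^d,\qquad\|c\|_2\asymp W^{d/2},\qquad\mathbf ET\ge m(\rho^2-R^2W^{-2s})\ \text{ on }\mathcal S(\rho).$$

For (a)–(c), define $W$ by $\rho_m^2=2u_\alpha V_dW^dm^{-3/2}$. The definition of $\rho_m$ then gives $R^2W^{-2s}=\frac d{2s+d}\rho_m^2$. Since $s<d/4$, we have $W^d/m\to\infty$, so (10) applies. It yields
$$t_\alpha(\hat\lambda)=(1+o_p(1))\,\frac{2s}{2s+d}\,m\rho_m^2,$$
which is of larger order than $\|c\|_2$. On $\mathcal S((1+\epsilon)\rho_m)$ we have $\mathbf ET\ge(\frac{2s}{2s+d}+2\epsilon)\,m\rho_m^2$, while $\mathbf ET=0$ under the null. Now (8) proves (a).

For the lower bounds, let $\rho\le(1-\epsilon)\rho_m$ and fix an integer $J$. For $j\le J$, draw $\omega_j$ uniformly from the lattice points with $(j-1)/J<|\omega/W|^d\le j/J$. With $x_0$ independent and uniform on the torus, put
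$$f(x)=\frac\rho{\sqrt{2J}}\sum_{j=1}^J\cos\big(2\pi\,\omega_j\cdot(x-x_0)\big).$$
Then $\|f\|_\infty\to0$, and $p-q=2f$ has $L_2$ norm $\rho$. Its squared Sobolev norm is at most
$$\rho^2W^{2s}\,\frac1J\sum_{j\le J}(j/J)^{2s/d}=R^2\,\frac{\rho^2}{\rho_m^2}\cdot\frac{2s+d}{dJ}\sum_{j\le J}(j/J)^{2s/d}.$$
The last factor tends to one as $J\to\infty$. For a large fixed $J$, every realization thus lies in $\mathcal S(\rho)$.

The operator $\mathbf E[f\otimes f]$ is diagonal in the Fourier basis. Each shell has $(1+o(1))V_dW^d/J$ points, which share the mass $\rho^2/(4J)$ equally. Therefore
$$2m^{3/2}\gamma_1\sim\frac{m^{3/2}\rho^2}{2V_dW^d}=u_\alpha\frac{\rho^2}{\rho_m^2}.$$
As $m\|\gamma\|_{(m)}\le m^{3/2}\gamma_1$, Theorem 1 gives (b) and (c).

For the last assertion take $W=m^{2/(4s+d)}$, so that $\mathbf ET\ge(A^2-R^2)W^{d/2}$. The threshold of *Shift* is $O_p(W^{d/2})$. So is that of *Spec* when $s>d/4$, because then $W^d=o(m)$. By (8), a large $A$ gives the stated power.

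Under $p=q$ we have $\mathbf Ek(x,x')^2\ge\|c\|_2^2$, since $k^2$ has nonnegative Fourier coefficients. Also $\|\mu\|^2\le\|p\|_{L_2}^2\le B$. Hence $\sigma\ge\|c\|_2-B$. Since $W^d=o(m^2)$, Theorem 2 applied to $k/\|c\|_1$ gives the level of *Shift*. It gives the level of *Spec* when $W^d=o(m)$. ■

### 3.4 Discussion

The loss comes from the second bound in (4). A Gram matrix has at most $N$ eigenvalues, so its trace forces a threshold of order at least $\|\hat\lambda\|_1/\sqrt m$, however small the true null variance. A kernel sensitive to many directions must have a large trace, and the threshold then hides the signal. The power analysis of a statistic therefore does not transfer from one consistent calibration to another once the kernel varies with $m$.

Theorem 1 lets the kernel depend on $m$ and on the class of alternatives. It does not cover kernels learned from the data. The restriction $\alpha\le0.08$ enters only through (4), and is not needed for powerlessness. We have not optimized the constant $0.03$.

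## 4 Examples

We give two examples modelled on the kinds of data used in [8]. They are analytical, and no simulations are reported. In both, $\alpha\le0.08$ and densities relative to the uniform law are bounded by $B$. We let $D\to\infty$ and $\rho\to0$ with $D\rho^4\to\infty$, so that
$$m_*:=(2u_\alpha D/\rho^2)^{2/3}=o(D).$$

**Multivariate data:** Let $P,Q$ be distributions on $\{-1,1\}^D$ whose means differ by at least $\rho$ in Euclidean norm. The linear kernel has $\|c\|_1=D$, $\|c\|_2=\sqrt D$ and $\mathbf ET\ge m\rho^2$. By (8) and (10), the errors of *Spec* vanish when $m\sim(1+\epsilon)m_*$.

For the converse, let $f$ be $\rho/2$ times a uniformly chosen coordinate. This prior has $\gamma_1=\rho^2/(4D)$. By Theorem 1, no kernel gives *Spec* vanishing Type II error when $m\sim(1-\epsilon)m_*$, and it is powerless when $m=o(m_*)$. The linear kernel is thus asymptotically the best of all kernels for *Spec*.

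With that same kernel, *Shift* attains any fixed power with $m=O(\sqrt D/\rho^2)$, and its level follows as in Theorem 5. *Spec* needs more data by a factor of at least order $(D\rho^4)^{1/6}$.

**Text:** Let $P,Q$ be distributions on a vocabulary of even size $D$, with $\ell_1$ distance at least $\rho$. The kernel $1\{x=y\}$ gives the same tests as the kernel on the cyclic group with $c_\omega=1$ for all $\omega\ne0$, and again $\mathbf ET\ge m\rho^2$.

Let $f$ equal $\rho/2$ on a random half of the vocabulary and $-\rho/2$ on the rest. This prior has $\gamma_1=\rho^2/(4(D-1))$. The critical sample size of *Spec* over all kernels is again $m_*$, against $O(\sqrt D/\rho^2)$ for *Shift*.

The order $D^{2/3}\rho^{-4/3}$ is also the information-theoretic cost of comparing *arbitrary* distributions on $D$ symbols in this regime [3], where it is caused by frequent symbols. *Spec* pays it even when no symbol is frequent.

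## 5 Conclusion

The loss of power observed for the spectral test belongs to the calibration, and cannot be removed by choosing another kernel. We have characterized it for translation invariant local alternatives, and found its exact size for Sobolev smoothness below $d/4$. For kernels with constant diagonal, subtracting the mean eigenvalue recovers the minimax rate at no extra cost. When the diagonal varies, the spectrum may not contain enough information to estimate the null distribution consistently. The same questions can be asked of spectral calibrations for kernel independence and goodness-of-fit tests.

## A Proof of the threshold bounds

We first show that the threshold is monotone in the eigenvalues. The method of differentiating in a weight and locating a mode follows Székely and Bakirov [16].

**Lemma 6** *Let $\alpha\le0.08$, and let $0\le\lambda'\le\lambda$ coordinatewise be finite vectors. Then $t_\alpha(\lambda)\ge4\|\lambda\|_\infty$ and $t_\alpha(\lambda)\ge t_\alpha(\lambda')$.*

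**Proof** Assume $\lambda\ne0$. Let $X=Y(\lambda)+\epsilon Z$, with $Z$ standard normal and independent. Let $E$ be an independent standard exponential variable, and let $h$ be the smooth density of $X+4\lambda_lE$. Differentiating the characteristic function gives
$$\frac\partial{\partial\lambda_l}\mathbf P(X>t)=-8\lambda_l\,h'(t).$$

Up to a constant, $X+4\lambda_lE$ is the sum of $\epsilon Z$ and independent gamma variables, with shapes $\nu_j$ and scales $b_j>0$, say. It is therefore self-decomposable, and every self-decomposable law is unimodal [19]. Its mean is $4\lambda_l$, and comparing Fourier transforms gives
$$(t-4\lambda_l)h(t)=-\epsilon^2h'(t)-\sum_j\nu_jb_j^2\,\mathbf Eh'(t-b_jE).$$
At a mode the right side is nonpositive. So the mode is at most $4\lambda_l$, and $h'(t)\le0$ for $t\ge4\lambda_l$.

Lowering the weights one at a time and letting $\epsilon\to0$, we obtain
$$\mathbf P(Y(\lambda)>t)\ge\mathbf P(Y(\lambda')>t)\qquad\text{for }t\ge4\|\lambda\|_\infty.\tag{11}$$
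Keeping only the largest weight gives
$$\mathbf P(Y(\lambda)>4\|\lambda\|_\infty)\ge\mathbf P(\chi_1^2>3)>0.083,$$
which proves the first claim. We may then take $t=t_\alpha(\lambda)$ in (11), which proves the second. ■

We can now prove (4). The first bound follows from (3) when $\|\lambda\|_\infty/\|\lambda\|_2$ is small, and from Lemma 6 otherwise.

For the second, scale so that $\|\lambda\|_1=N$. We must show that $t_\alpha(\lambda)\ge(u_\alpha-o(1))\sqrt{8N}$. If $\|\lambda\|_\infty\ge u_\alpha\sqrt N$, this follows from Lemma 6. Otherwise put $\lambda_l'=\min(\lambda_l,N^{1/3})$.

If at least $N^{1/3}$ entries are reduced, then $\|\lambda'\|_2^2\ge N$. If fewer are reduced, then $\|\lambda'\|_1\ge N-u_\alpha N^{5/6}$, and the Cauchy–Schwarz inequality gives $\|\lambda'\|_2\ge(1-o(1))\sqrt N$. In both cases $\|\lambda'\|_\infty/\|\lambda'\|_2\to0$ uniformly. Lemma 6 and (3) then give
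$$t_\alpha(\lambda)\ge t_\alpha(\lambda')\ge(u_\alpha-o(1))\sqrt{8N}.\qquad■$$
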